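# The Learning Rate of Bayesian Agents That Share Only Their Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that classify a binary state from private streaming data and see only the decisions of their neighbors. When the agents are Bayesian, upper bounds on the exponential rate of their error probability are known, but the rate itself has remained open even for two agents. We determine it. For myopic agents with identically distributed observations, the rate is given by a scalar fixed-point equation and is the same on every strongly connected network. It increases strictly with the number of agents. It is also optimal: no decision rules, however coordinated, give the slowest agent a higher rate. The formula extends to heterogeneous and forward-looking agents under an explicit condition on their observations. This condition is unnecessary when a fusion center broadcasts all decisions.

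## I. Introduction

Sensors, prediction services and people often collect data about the same unknown state. If they exchange likelihoods or beliefs, each of them can learn at the exponential rate of a central processor that holds all the data. In many systems, however, the only visible output of an agent is its current decision. That decision then serves both as a prediction, which should be correct, and as a message, which should be informative.

These two roles conflict. Agents that are almost always correct almost always agree, and so their decisions reveal little. Bayesian agents must also reason about how their own past decisions have shaped those of their neighbors, which makes their beliefs hard to describe. We ask how fast such agents learn, whether the network matters, and whether a designer could do better. The questions arise in settings such as the following.

**Application 1 (Label-only collaboration).** Several classifiers monitor one scene and publish their current labels, while keeping their data and scores private. An operator would like to know whether additional links, or a coordinated labeling policy, would improve long-run accuracy.

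**Application 2 (Learning from observed choices).** Practitioners repeatedly choose between two technologies. Each gathers private evidence and sees the choices of a few colleagues. The learning rate measures how quickly a mistaken common practice becomes unlikely. ∎

### A. Contributions

- We identify a rate $r^\star$ that the slowest agent cannot exceed, on any network and under any strategies (Theorem 1).
- We prove that identical myopic Bayesian agents attain $r^\star$ on every strongly connected directed network. For unbounded log-likelihood ratios, such as Gaussian ones, so does every Nash equilibrium of forward-looking agents (Theorem 2 and Corollary 1).
- When all decisions are public, we prove the same for arbitrary heterogeneous agents and every Nash equilibrium (Theorem 3).

Section II reviews earlier work, and Section III describes the model. Section IV defines $r^\star$. Section V states the results, which Section VI evaluates for Gaussian data. The theorems are proved in the appendices.

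## II. Related Work

### A. Sharing beliefs

In locally Bayesian social learning, agents average the log-beliefs of their neighbors. The resulting recursion is linear, and its convergence rates are well understood [4], [5]. With suitable weights it attains the centralized error exponent. Recent work [6], [7] shows that the network then costs a constant factor in the error probability, and that part of this cost is unavoidable. In these works, messages are not restricted to be the decisions on which the agents are evaluated.

### B. Sharing decisions

Convergence to agreement among Bayesian agents who observe actions is studied in [8], [9]. Computing their decisions is PSPACE-hard in general [10].

The closest work is that of Harel, Mossel, Strack and Tamuz [1], on identical myopic agents in the complete network. They compute the exponent of the event that all agents are wrong from the start, which bounds the learning rate from above. For identical agents, our $r^\star$ is their bound. Huang, Strack and Tamuz [2] allow general networks and forward-looking agents with bounded log-likelihood ratios. They bound the equilibrium rate by a constant that depends only on the observation model. Brandl [3] bounds the rate of the slowest agent under arbitrary strategies, again independently of the group size, and designs coordinated strategies with which large groups outperform isolated agents.

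To our knowledge, the exact rate of Bayesian agents was not known for any strongly connected network with two or more agents. The only general lower bound was the rate of an isolated agent.

We use several known tools. The split of a belief into private and social parts, and the product structure of a decision history, appear in [1], [2]. Fixing the messages of one agent is an intervention in the sense of [11], and was applied to belief-sharing agents in [12]. Appendix C looks for a round that reveals little information, as is done for agreement protocols [13].

**Notation:** We write $\bar\theta=1-\theta$. Probability and expectation given state $\theta$ are $\mathbb P_\theta$ and $\mathbb E_\theta$. The Kullback–Leibler divergence is $D(\cdot\|\cdot)$, and $[s,t]$ is an interval of integers. A tilde marks a variable in an intervened system.

## III. Inference from Shared Decisions

### A. Protocol

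There are $K\ge2$ agents and an unknown state $\theta\in\{0,1\}$ with a uniform prior. At time $t\ge1$, agent $k$ receives an observation $\xi_{k,t}$ with density $L_k(\cdot|\theta)$. Given $\theta$, the observations are independent over time and across agents. Each agent also holds an independent random seed $\omega_k$. We write

$$x_{k,t}=\log\frac{L_k(\xi_{k,t}|1)}{L_k(\xi_{k,t}|0)},\qquad S_{k,t}=\sum_{s=1}^t x_{k,s}.$$

Agent $k$ observes a set $\mathcal N_k$ of agents, which includes itself. Each round proceeds as follows:

1. Agent $k$ receives $\xi_{k,t}$ and knows the past decisions $h_{k,t}=(a_{j,s}:j\in\mathcal N_k,\ s<t)$.
2. It announces $a_{k,t}\in\{0,1\}$, a measurable function of $(\omega_k,\xi_{k,1},\dots,\xi_{k,t},h_{k,t})$.

These functions form a *strategy profile*. We denote by $\mathcal F_{k,t}$ the $\sigma$-field generated by their arguments.

The network is *strongly connected* if any agent $k$ is joined to any other agent by a path $k=k_0,k_1,\dots$ with $k_{l+1}\in\mathcal N_{k_l}$. It is *complete* if everyone observes everyone, as when a fusion center broadcasts all decisions.

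### B. Rational agents

Let $\lambda_{k,t}$ be the posterior log-odds of state 1 given $\mathcal F_{k,t}$. Equivalently,

$$\mathbb P_1(F)=\mathbb E_0[\mathbf 1_F\,e^{\lambda_{k,t}}]\qquad\text{for all }F\in\mathcal F_{k,t}.\tag{1}$$

For $c\ge0$, we call a profile *$c$-rational* if, almost surely for all $k$ and $t$,

$$a_{k,t}=1\Rightarrow\lambda_{k,t}\ge-c,\qquad a_{k,t}=0\Rightarrow\lambda_{k,t}\le c.\tag{2}$$

This covers two standard behaviors.

*1) Myopic agents:* An agent that always announces a most probable state satisfies (2) with $c=0$, however it breaks ties.

*2) Forward-looking agents:* Suppose agent $k$ maximizes $\sum_t\beta^t\,\mathbb P(a_{k,t}=\theta)$, where $0<\beta<1$. As observed in [2], every Nash equilibrium satisfies (2) with $c=-\log(1-\beta)$. Indeed, let $\mu$ be the agent's current posterior probability of state 1. Announcing 1 forever is worth $\mu/(1-\beta)$. Any plan that starts with 0 is worth at most $1-\mu+\beta/(1-\beta)$, which is smaller when $\mu/(1-\mu)>1/(1-\beta)$. The other case is symmetric.

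## IV. Learning Rate

Define the worst error probability and the rate of the slowest agent by

$$p_t=\max_{k,\theta}\mathbb P_\theta(a_{k,t}\ne\theta),\qquad\rho=\liminf_{t\to\infty}-\frac1t\log p_t.$$

The following assumption is in force throughout.

**Assumption 1 (Informative observations).** For all $k$ and $\theta$, the divergence $d_k(\theta)=D\big(L_k(\cdot|\theta)\,\|\,L_k(\cdot|\bar\theta)\big)$ is positive and finite. ∎

For $r>0$, Hoeffding's error trade-off for agent $k$ is

$$\phi_{k,\theta}(r)=\min\big\{D(Q\|L_k(\cdot|\theta)):\ D(Q\|L_k(\cdot|\bar\theta))\le r\big\}.\tag{3}$$

Let $\Lambda_{k,\theta}(u)=\log\int L_k(\cdot|\theta)^uL_k(\cdot|\bar\theta)^{1-u}$, and let $Q_u$ be the density proportional to the integrand. It is classical [14], [15] that the minimum in (3) is attained and that

$$\phi_{k,\theta}(r)=\max_{0<u\le1}\frac{-\Lambda_{k,\theta}(u)-(1-u)r}{u}.\tag{4}$$

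Both facts follow from the identity

$$uD(Q\|L_k(\cdot|\theta))+(1-u)D(Q\|L_k(\cdot|\bar\theta))=D(Q\|Q_u)-\Lambda_{k,\theta}(u).$$

The minimizer is the $Q_u$ that makes the constraint tight if $r<d_k(\theta)$, and is $L_k(\cdot|\theta)$ otherwise.

The function $\phi_{k,\theta}$ is convex, continuous and nonincreasing. It is positive exactly when $r<d_k(\theta)$. Hence there is a unique $r_\theta>0$ with

$$r_\theta=\sum_{k=1}^K\phi_{k,\theta}(r_\theta),\qquad\text{and we set}\qquad r^\star=\min\{r_0,r_1\}.\tag{5}$$

To interpret (5), suppose that everyone has been announcing 0. If errors decay at rate $r$, an agent may break this consensus only on an event of probability about $e^{-rt}$ under state 0. Under state 1, the best such alarm stays silent with probability about $e^{-t\phi_{k,1}(r)}$. The wrong consensus survives when all $K$ alarms stay silent. Equation (5) balances the two kinds of error.

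## V. Theoretical Results

We start with a limit that applies to all strategies, rational or not.

**Theorem 1 (Limit for arbitrary strategies).** *For every network and every strategy profile, $\rho\le r^\star$. If $\rho=r^\star$, then for every agent $k$,*

$$\lim_{t\to\infty}-\frac1t\log\mathbb P(a_{k,t}\ne\theta)=r^\star.\tag{6}$$

*Proof:* Appendix A. ∎

To show that rational agents reach this limit on general networks, we require that no agent be too weak.

**Assumption 2 (No weak agents).** For every agent $k$:

- (i) $d_k(0)>r^\star$ and $d_k(1)>r^\star$;
- (ii) the events $\{x_{k,1}>r^\star+2c\}$ and $\{x_{k,1}<-r^\star-2c\}$ have positive probability. ∎

**Theorem 2 (Strongly connected networks).** *Under Assumption 2, every $c$-rational profile on a strongly connected network satisfies*

$$p_t\le Ce^{-r^\star t}\qquad\text{for all }t\ge1,$$

*where $C$ depends only on $K$, $c$ and the likelihoods. Consequently, (6) holds for every agent.*

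*Proof:* Appendix B. ∎

The proof does not compute any beliefs. It shows that an error by one agent is, up to negligible events, accompanied by recent errors of all the others. Such collective errors can be bounded using private observations alone.

For identical myopic agents, Assumption 2 always holds.

**Corollary 1 (Identical agents).** *Suppose that all agents have the same likelihoods and the network is strongly connected. Then (6) holds for myopic agents. If $x_{k,1}$ is unbounded above and below, it also holds in every Nash equilibrium, for every $\beta<1$. The rate $r^\star$ increases strictly with $K$, from the Chernoff information at $K=1$ to the limit $\min_\theta d(\theta)$.*

*Proof:* Equation (5) reads $r_\theta=K\phi_\theta(r_\theta)$. Thus $\phi_\theta(r_\theta)>0$ and $r^\star\le r_\theta<d(\theta)$, which is part (i) of Assumption 2. For $c=0$, part (ii) follows from part (i), because $\mathbb E_1x_{k,1}=d(1)$ and $\mathbb E_0x_{k,1}=-d(0)$. For unbounded $x_{k,1}$, part (ii) holds for every $c$.

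Since $(K+1)\phi_\theta(r_\theta)>r_\theta$, adding an agent strictly increases both roots. Any $r<d(\theta)$ satisfies $K\phi_\theta(r)>r$ for large $K$, which gives the limit. At $K=1$, equation (5) equates the two error exponents, and this characterizes the Chernoff information. ∎

For identical myopic agents, these results answer the questions of Section I:

- The upper bound of [1] is the exact rate, and it strictly exceeds the rate of an isolated agent.
- The topology does not affect the rate. A directed cycle is as fast as the complete network.
- Coordination cannot improve the rate of the slowest agent.

When all decisions are public, a different argument removes Assumption 2.

**Theorem 3 (Complete network).** *On the complete network, every $c$-rational profile satisfies (6), for any $c\ge0$. In particular, (6) holds for heterogeneous agents in every Nash equilibrium with $\beta<1$.*

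*Proof:* Appendix C. ∎

## VI. Gaussian Observations

Suppose that the observations of each agent are Gaussian, with a mean that depends on the state and a variance that does not. Then $d_k(0)=d_k(1)=d_k$, and (5) becomes

$$r^\star=\sum_{k=1}^K\Big(\max\big\{0,\sqrt{d_k}-\sqrt{r^\star}\big\}\Big)^2.\tag{7}$$

For identical agents this gives

$$r^\star=\frac{K\,d}{(1+\sqrt K)^2}.$$

The table expresses this rate as a multiple of the isolated rate $d/4$.

| Number of agents | 1 | 2 | 4 | 9 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Sharing decisions | 1 | 1.37 | 1.78 | 2.25 | 3.31 | 4 |
| Sharing all data | 1 | 2 | 4 | 9 | 100 | $\infty$ |

Equation (7) also shows which agents matter in a heterogeneous group on the complete network. An agent with $d_k\le r^\star$ contributes nothing to the rate. For example, take one agent with divergence $d$ and add any number of agents with divergences at most $d/4$. The group learns at rate $d/4$, which the first agent achieves alone.

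## VII. Conclusion

We determined the rate at which Bayesian agents learn a binary state from private data and shared decisions. For identical myopic agents, the rate depends on the group size but not on the strongly connected network, and no strategies improve it for the slowest agent.

Some cases remain open. On incomplete networks, we do not know the exact rate when Assumption 2 fails. This can happen when some agents are much weaker than the rest, or when agents are very patient and their log-likelihood ratios are bounded. Theorem 1 still applies in these cases. Our results also do not cover more than two hypotheses.

## Appendix A: Proof of Theorem 1

We may assume that $\rho>0$ and, by symmetry, that $r^\star=r_1$. We show that for every $0<r<\rho$,

$$\limsup_{t\to\infty}-\frac1t\log\mathbb P_1(a_{k,t}=0\text{ for all }k)\le\sum_k\phi_{k,1}(r).\tag{8}$$

This suffices. The left side is at least $\rho$, so every $r<\rho$ satisfies $r<\sum_k\phi_{k,1}(r)$, that is, $r<r_1$. Hence $\rho\le r^\star$. If $\rho=r^\star$, letting $r\uparrow r_1$ in (8) gives the upper bound needed for (6).

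Fix $r<r'<r''<\rho$, so that $p_t\le e^{-r''t}$ for large $t$. By the Borel–Cantelli lemma, under $\mathbb P_0$ the infinite array of all decisions almost surely contains finitely many ones. There are countably many such arrays, so one of them, $g$, has $\mathbb P_0$-probability $\pi>0$.

Let $A_{k,t}$ be the event that agent $k$, when shown the past decisions recorded in $g$, reproduces its own entries of $g$ up to time $t$. This event depends only on $\omega_k,\xi_{k,1},\dots,\xi_{k,t}$. By induction on time, the actual decisions agree with $g$ up to time $t$ exactly on $\bigcap_kA_{k,t}$. Therefore $\prod_k\mathbb P_0(A_{k,t})\ge\pi$.

For large $t$, agent $k$ announces 1 at time $t$ on the event $(A_{k,t-1}\setminus A_{k,t})\cap\bigcap_{j\ne k}A_{j,t-1}$. Independence then gives

$$\mathbb P_0(A_{k,t-1}\setminus A_{k,t})\le\pi^{-1}e^{-r''t}.\tag{9}$$

Fix $k$, and let $Q$ attain the minimum in (3) for $\theta=1$. Let $\mathbb Q_n$ be the law under which the first $n$ observations of agent $k$ follow $L_k(\cdot|0)$ and the later ones follow $Q$. By the strong law of large numbers, there is a constant $b$, independent of $n$, such that the event

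$$T=\Big\{\sum_{s=n+1}^t\log\frac{Q(\xi_{k,s})}{L_k(\xi_{k,s}|0)}\le r'(t-n)+b\ \text{ for all }t>n\Big\}$$

has $\mathbb Q_n(T)\ge1-\pi/4$. For large $n$, a change of measure and (9) give

$$\sum_{t>n}\mathbb Q_n\big(T\cap(A_{k,t-1}\setminus A_{k,t})\big)\le\sum_{t>n}\pi^{-1}e^{b-(r''-r')t}\le\frac\pi4.$$

Fix such an $n$. Since $\mathbb Q_n(A_{k,n})=\mathbb P_0(A_{k,n})\ge\pi$, we obtain $\mathbb Q_n(A_{k,t})\ge\pi/2$ for all $t\ge n$.

Under $\mathbb Q_n$, the log-density of the first $t$ observations with respect to $\mathbb P_1$, divided by $t$, converges almost surely to $\phi_{k,1}(r)$. A second change of measure gives, for every $\epsilon>0$ and all large $t$,

$$\mathbb P_1(A_{k,t})\ge\frac\pi4e^{-t(\phi_{k,1}(r)+\epsilon)}.$$

Multiplying over $k$ proves (8). ∎

## Appendix B: Proof of Theorem 2

Write $r=r^\star$ and define

$$M_t=\max_{s\le t}e^{rs}p_s.$$

Our goal is to bound $M_t$ uniformly in $t$. Under $\mathbb P_\theta$, we say that an agent *errs* when it announces $\bar\theta$. Relations (1) and (2) imply

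$$\mathbb P_\theta(F)\le e^c\,\mathbb P_{\bar\theta}(F)\qquad\text{if }F\in\mathcal F_{k,t}\text{ and }F\subseteq\{a_{k,t}=\bar\theta\}.\tag{10}$$

All constants below are independent of $t$, the network and the profile. Lemmas 1 and 2 do not use Assumption 2.

### A. Private and social evidence

**Lemma 1.** *There are real-valued functions $R_{k,t}$ such that $\lambda_{k,t}=S_{k,t}+R_{k,t}(h_{k,t})$ almost surely.*

*Proof:* Fix a value $h$ of $h_{k,t}$. Let $A_h$ be the event that agent $k$, when shown $h$, reproduces its own entries of $h$. Next, intervene by fixing the decisions of agent $k$ to those entries. Let $\Omega_h$ be the event that the other members of $\mathcal N_k$ then produce their entries of $h$.

By induction on time, $\{h_{k,t}=h\}=A_h\cap\Omega_h$. The event $A_h$ depends only on the seed and observations of agent $k$, and $\Omega_h$ depends only on those of the other agents. Hence, for any event $F$ determined by $\omega_k,\xi_{k,1},\dots,\xi_{k,t}$,

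$$\mathbb P_\theta(F,\ h_{k,t}=h)=\mathbb P_\theta(F\cap A_h)\,\mathbb P_\theta(\Omega_h).$$

Also, $\mathbb P_1(F\cap A_h)=\mathbb E_0[\mathbf 1_{F\cap A_h}e^{S_{k,t}}]$. The claim follows from (1) with $R_{k,t}(h)=\log[\mathbb P_1(\Omega_h)/\mathbb P_0(\Omega_h)]$. By Assumption 1 these two probabilities vanish together, in which case we set $R_{k,t}(h)=0$. ∎

### B. Collective errors

**Lemma 2.** *For every $w\ge0$ there is $C_w$ such that, for all $\theta$ and $t>w$,*

$$\mathbb P_\theta(\text{every agent errs at least once in }[t-w,t])\le C_we^{-rt}.$$

*Proof:* By symmetry take $\theta=1$, and let $n=t-w$. For each agent, let $u$ attain the maximum in (4) and set

$$G_k=\{uS_{k,n}\ge n(\Lambda_{k,1}(u)+r)\}.$$

We have $\mathbb E_0e^{uS_{k,n}}=\mathbb E_1e^{-(1-u)S_{k,n}}=e^{n\Lambda_{k,1}(u)}$. Markov's inequality therefore gives

$$\mathbb P_0(G_k)\le e^{-nr},\qquad\mathbb P_1(G_k^c)\le e^{-n\phi_{k,1}(r)}.$$

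Since $r\le r_1$, we have $\sum_k\phi_{k,1}(r)\ge r$. By independence, the $\mathbb P_1$-probability that no $G_k$ occurs is at most $e^{-nr}$. For $s\ge n$, relation (10) gives $\mathbb P_1(G_k,\ a_{k,s}=0)\le e^{c-nr}$. The probability in the lemma is thus at most $(1+K(w+1)e^c)e^{-nr}$. ∎

### C. Ignored dissent

The next lemma is the main step. It shows that an agent rarely completes a long run of errors while seeing a correct neighbor.

**Lemma 3.** *There is a sequence $\eta_m\to0$ such that, for all $\theta$, $k$, $j\in\mathcal N_k\setminus\{k\}$ and $t>m\ge1$,*

$$\mathbb P_\theta\big(k\text{ errs throughout }[t-m,t],\ a_{j,t-1}=\theta\big)\le\eta_mM_te^{-rt}.$$

*Proof:* By symmetry take $\theta=0$. It suffices to treat a fixed $k$. Call the event $B$, and note that $B\in\mathcal F_{k,t}$.

*Step 1: Intervention.* Let $n=t-m$ and $Y=(\xi_{k,n+1},\dots,\xi_{k,t})$. Let $X$ collect all seeds and all other observations up to time $t$. Under either state, $X$ and $Y$ are independent.

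Consider the system in which agent $k$ is forced to announce 1 at times $n+1,\dots,t$. Its decisions up to time $t$ are functions of $X$ alone. So are the event

$$\widetilde B=\{a_{k,n}=1,\ \widetilde a_{j,t-1}=0\}$$

and the numbers

$$b_0=0,\qquad b_s=S_{k,n}+R_{k,n+s}(\widetilde h_{k,n+s})\quad(1\le s\le m).$$

Put $W_s=S_{k,n+s}-S_{k,n}$ and $Z_s=b_s+W_s$, so that $Z_0=0$. Let $\sigma$ be the first $s\in[1,m]$ with $a_{k,n+s}=0$ in the actual system, and let $\sigma=\infty$ if there is none.

On $\{\sigma\ge s\}$, the two systems make the same decisions before time $n+s$. Hence $B=\widetilde B\cap\{\sigma>m\}$. By Lemma 1, we also have $\lambda_{k,n+s}=Z_s$ on $\{\sigma\ge s\}$ for $s\ge1$. Thus (2) gives, almost surely for $0\le s\le m$,

$$\sigma>s\Rightarrow Z_s\ge-c,\qquad\sigma=s\Rightarrow Z_s\le c.\tag{11}$$

Now fix $X$, and write $\mathsf P_\theta$ and $\mathsf E_\theta$ for probability and expectation over $Y$ under state $\theta$. These two laws are equivalent. By Fubini's theorem, for $\mathbb P_0$-almost every $X$, (11) holds almost surely under both.

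*Step 2: A random walk estimate.* By Assumption 2, we can choose $r<v<v'<d_k(1)$ with $\mathbb P_1(x_{k,1}>v'+2c)>0$. Let $(V_i)_{i\ge0}$ be a random walk from 0 whose steps have the law of $x_{k,1}-v'$ under $\mathbb P_1$.

This walk has positive drift. Hence $\underline V=\inf_iV_i$ is finite almost surely, and the walk stays nonnegative forever with positive probability. Requiring its first step to exceed $2c$ shows that

$$\gamma=\Pr(V_i>2c\text{ for all }i\ge1)>0.$$

By dominated convergence,

$$\epsilon_m=\gamma^{-1}e^c\,\mathbb E\min\big\{1,e^{-\underline V-(v'-v)m}\big\}\longrightarrow0.$$

We claim that, whatever the values of $b_1,\dots,b_m$,

$$\mathsf P_0(\sigma>m)\le e^{c-vm}+\epsilon_m\,e^{b_m}\,\mathsf P_1(\sigma>m).\tag{12}$$

Suppose first that $b_m\le-vm$. Then $\sigma>m$ forces $W_m\ge vm-c$. Since $\mathsf E_0e^{W_m}=1$, Markov's inequality gives (12).

Suppose now that $b_m>-vm$. Let $\tau$ minimize $b_s+v's$ over $s\in[0,m]$. This index is determined by $X$. Minimality gives $b_\tau+v'\tau\le0$, as well as

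$$b_{\tau+i}-b_\tau\ge-v'i,\qquad b_m-b_\tau\ge(v'-v)m-v'(m-\tau).$$

Under $\mathsf P_1$, we may take $V_i=W_{\tau+i}-W_\tau-v'i$, extended beyond $i=m-\tau$ by independent steps. This walk is independent of $\{\sigma>\tau\}$. On that event $Z_\tau\ge-c$, so

$$Z_{\tau+i}\ge-c+V_i\quad(0\le i\le m-\tau),\qquad Z_m\ge-c+\underline V+(v'-v)m.\tag{13}$$

If $\sigma>\tau$ and $V_i>2c$ for all $i\ge1$, then (11) and (13) force $\sigma>m$. Therefore

$$\mathsf P_1(\sigma>m)\ge\gamma\,\mathsf P_1(\sigma>\tau).$$

On $\{\sigma>m\}$, both $Z_m\ge-c$ and the second bound in (13) hold. A change of measure gives

$$\mathsf P_0(\sigma>m)=e^{b_m}\,\mathsf E_1\big[\mathbf 1_{\{\sigma>m\}}e^{-Z_m}\big]\le e^{b_m}\,\gamma\epsilon_m\,\mathsf P_1(\sigma>\tau).$$

The last two displays prove (12).

*Step 3: Integration.* Multiply (12) by $\mathbf 1_{\widetilde B}$ and integrate over $X$ under $\mathbb P_0$. For the first term, $\mathbb P_0(\widetilde B)\le\mathbb P_0(a_{k,n}=1)\le p_{t-m}$. For the second term, (1) gives

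$$\mathbb E_0\big[\mathbf 1_{\widetilde B}\,e^{b_m}\mathsf P_1(\sigma>m)\big]=\mathbb E_0\big[\mathbf 1_Be^{b_m+W_m}\big]=\mathbb E_0\big[\mathbf 1_Be^{\lambda_{k,t}}\big]=\mathbb P_1(B).$$

On $B$, agent $j$ announces 0 at time $t-1$, so $\mathbb P_1(B)\le p_{t-1}$. We conclude that

$$\mathbb P_0(B)\le e^{c-vm}p_{t-m}+\epsilon_mp_{t-1}\le\big(e^{c-(v-r)m}+e^r\epsilon_m\big)M_te^{-rt}.\qquad∎$$

### D. Persistent errors

**Lemma 4.** *For every $\delta>0$ there are $m(\delta)$ and $C(\delta)$ such that, for all $\theta$, $k$ and $t>m(\delta)$,*

$$\mathbb P_\theta\big(k\text{ errs throughout }[t-m(\delta),t]\big)\le\big(\delta M_t+C(\delta)\big)e^{-rt}.$$

*Proof:* Set $m_{K-1}=K$. For $l=K-2,\dots,0$ in turn, choose $n_l\ge1$ so large that

$$K^2m_{l+1}e^{rm_{l+1}}\eta_{n_l}\le\delta/K,\tag{14}$$

and set $m_l=m_{l+1}+n_l$. Let $m(\delta)=m_0$. The intervals $J_l=[t-m_l,t-l]$ are nonempty and nested.

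Suppose that $k$ errs throughout $J_0$. The case in which every agent errs somewhere in $J_0$ has probability at most $C_{m_0}e^{-rt}$, by Lemma 2.

Otherwise, take a simple path $k=k_0,k_1,\dots$ with $k_{l+1}\in\mathcal N_{k_l}$ that ends at an agent with no error in $J_0$. There is an $l\le K-2$ such that $k_l$ errs throughout $J_l$, while $k_{l+1}$ is correct at some time $s-1\in J_{l+1}$. Since $[s-n_l,s]\subseteq J_l$, the event of Lemma 3 occurs for this pair, at time $s$ and with length $n_l$.

For each $l$ there are at most $K^2$ pairs and $m_{l+1}$ values of $s$, all with $t-m_{l+1}\le s\le t$. By Lemma 3 and (14), these events have total probability at most $\delta M_te^{-rt}$. ∎

### E. Arbitrary errors

Let $j\in\mathcal N_k$, $n=m(\delta)$ and $s>n+1$. Consider the event

$$F=\{a_{k,s}=\bar\theta,\ \ a_{j,i}=\theta\text{ for all }i\in[s-1-n,s-1]\}.$$

It belongs to $\mathcal F_{k,s}$. Under the opposite state $\bar\theta$, it implies a persistent error of agent $j$. By (10) and Lemma 4,

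$$\mathbb P_\theta(F)\le e^c\,\mathbb P_{\bar\theta}(F)\le e^{c+r}\big(\delta M_s+C(\delta)\big)e^{-rs}.\tag{15}$$

Set $w_0=0$. For $l=0,\dots,K-2$ in turn, choose $\delta_l>0$ with

$$K^2(w_l+1)e^{c+r+rw_l}\delta_l\le\frac1{2K},\tag{16}$$

and set $w_{l+1}=w_l+1+m(\delta_l)$. Let $w=w_{K-1}$.

Suppose that agent $k$ errs at a time $t>w$. Lemma 2 covers the case in which every agent errs somewhere in $[t-w,t]$. Otherwise, take a simple path from $k$ to an agent with no error in that interval. There is an $l\le K-2$ such that $k_l$ errs at some $s\in[t-w_l,t]$, while $k_{l+1}$ has no error in $[t-w_{l+1},t]$. This implies the event $F$ for that pair, with $\delta=\delta_l$.

Summing (15) over $l$, the pairs and $s$, and using (16), we obtain

$$e^{rt}p_t\le\tfrac12M_t+C'$$

for a constant $C'$. Taking $C'\ge e^{rw}$ makes this true for $t\le w$ as well. Since $M_t$ is finite and nondecreasing, maximizing over times up to $t$ gives $M_t\le\frac12M_t+C'$. Hence $p_t\le2C'e^{-rt}$, and Theorem 1 yields (6). ∎

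## Appendix C: Proof of Theorem 3

For an array $g$ of all decisions up to some time, let $P_\theta(g)$ be its probability under state $\theta$. Define

$$\Psi_t=\sum_{g\text{ of length }t}\min\{P_0(g),P_1(g)\}.$$

On the complete network, every agent knows this array at time $t+1$. By (1), (2) and Jensen's inequality,

$$\mathbb P_0(a_{k,t+1}=1)+\mathbb P_1(a_{k,t+1}=0)\le e^c\,\mathbb E_0\min\{1,e^{\lambda_{k,t+1}}\}\le e^c\Psi_t.$$

It therefore suffices to bound $\Psi_t$.

### A. Quiet rounds

Fix $\epsilon>0$. Let $\Gamma=K\log2+r^\star$, $w=\lceil2\Gamma/\epsilon\rceil$ and $t>w$. Call a round of $g$ *quiet* if its decisions have conditional probability at least $e^{-\epsilon t}$ under both states, given the earlier rounds.

There are $2^{Kt}$ arrays, so those with $\min_\theta P_\theta(g)<e^{-\Gamma t}$ contribute at most $e^{-r^\star t}$ to $\Psi_t$. Every other array has $P_0(g)P_1(g)\ge e^{-2\Gamma t}$. It thus has at most $w$ rounds that are not quiet, and so it has a quiet round in $[t-w,t]$. Grouping arrays by their prefix up to such a round gives

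$$\Psi_t\le e^{-r^\star t}+\sum_{s=t-w}^t\ \sum_{\substack{g\text{ of length }s\\ \text{last round quiet}}}\min_\theta P_\theta(g).\tag{17}$$

By Lemma 2, the arrays whose last round is unanimous contribute at most $2C_0e^{-r^\star s}$ to the inner sum.

### B. Quiet disagreement

Let $g$ have length $s$ and positive probability, with a last round that is quiet and not unanimous. As in Appendix A, the event that $g$ occurs is $\bigcap_kA_k$, where $A_k$ depends only on the seed and observations of agent $k$. Let $A_k^-\supseteq A_k$ be the corresponding event for the first $s-1$ rounds. Put

$$\ell_k=\log\frac{\mathbb P_1(A_k)}{\mathbb P_0(A_k)},\qquad\ell_k^-=\log\frac{\mathbb P_1(A_k^-)}{\mathbb P_0(A_k^-)},\qquad\ell=\sum_k\ell_k.$$

Here the event $\Omega_h$ of Lemma 1 is $\bigcap_{j\ne k}A_j^-$. Thus $\lambda_{k,s}=S_{k,s}+\sum_{j\ne k}\ell_j^-$ when $g$ occurs.

Quietness places $\prod_{j\ne k}\mathbb P_\theta(A_j)/\mathbb P_\theta(A_j^-)$ in $[e^{-\epsilon t},1]$ for both states. Hence $|\sum_{j\ne k}(\ell_j-\ell_j^-)|\le\epsilon t$. Let $z=c+\epsilon t$. By (2) and the product structure, almost surely on $A_k$,

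$$S_{k,s}-\ell_k\le z-\ell\ \text{ if }k\text{ announces }0,\qquad S_{k,s}-\ell_k\ge-z-\ell\ \text{ if }k\text{ announces }1.$$

We have $\mathbb E_0[e^{S_{k,s}-\ell_k}\mid A_k]=1$, and both announcements occur in the last round. It follows that $|\ell|\le z$. So each agent satisfies either $S_{k,s}\le\ell_k+2z$ on $A_k$, or $S_{k,s}\ge\ell_k-2z$ on $A_k$.

In both cases, for every $u\in[0,1]$,

$$\mathbb E_0\big[\mathbf 1_{A_k}e^{uS_{k,s}}\big]\ge e^{-2z}\,\mathbb P_0(A_k)^{1-u}\,\mathbb P_1(A_k)^u.$$

This is immediate in the second case. In the first case, it follows by writing the left side as $\mathbb E_1[\mathbf 1_{A_k}e^{-(1-u)S_{k,s}}]$.

Multiply over $k$, use $\min\{P_0,P_1\}\le P_0^{1-u}P_1^u$, and sum over all such $g$. Their contribution to the inner sum in (17) is at most

$$e^{2Kz}\min_{u\in[0,1]}\mathbb E_0e^{u\sum_kS_{k,s}}=e^{2Kz-s\,r_{\rm cen}},\qquad r_{\rm cen}=-\min_{u\in[0,1]}\sum_k\Lambda_{k,1}(u).$$

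It remains to compare $r_{\rm cen}$ with $r^\star$. The minimizing $u$ is interior, so the derivative of $\sum_k\Lambda_{k,1}$ vanishes there. The corresponding tilted densities $Q_{k,u}$ therefore satisfy

$$\sum_kD(Q_{k,u}\|L_k(\cdot|0))=\sum_kD(Q_{k,u}\|L_k(\cdot|1))=r_{\rm cen}.$$

Each $Q_{k,u}$ is then feasible in (3) at $r=r_{\rm cen}$, which gives $\sum_k\phi_{k,1}(r_{\rm cen})\le r_{\rm cen}$. Hence $r_{\rm cen}\ge r_1\ge r^\star$.

Substituting these bounds into (17) yields $\rho\ge r^\star-2K\epsilon$. Since $\epsilon$ is arbitrary, Theorem 1 gives (6). ∎
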